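\documentclass[aps,pre,twocolumn,showkeys,amsmath,amssymb]{revtex4}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pl}{\mathcal{P}_{<}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Kum}{{}_1F_1}

\begin{document}

\title{Weighted Kolmogorov-Smirnov law:\\ A two-particle proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The supremum of the variance-weighted Brownian bridge over
$[\frac{1}{N+1},\frac{N}{N+1}]$ stays below $k$ with probability
asymptotic to $\At(k)N^{-\theta_0(k)}$, with an exponent and a prefactor
given by Chicheportiche and Bouchaud. We prove this law without an
eigenfunction expansion or a Laplace inversion, from a martingale of two
independent particles and Pythagoras' theorem. The same few lines show
that the relative error lies between $0$ and $2/N$, for every $k$ and
every $N$.
\end{abstract}

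\keywords{Goodness-of-fit tests, Survival probability,
Square-root boundary, Non-colliding particles}

\maketitle

\section{Introduction and background}

A goodness-of-fit (GoF) test compares a sample with a proposed
distribution. The Kolmogorov-Smirnov test uses the largest gap between
the two distribution functions, and so pays little attention to the
tails, where this gap is necessarily small. Anderson and Darling
\cite{AD} proposed to divide the gap by its standard deviation.
Chicheportiche and Bouchaud \cite{CB} obtained the asymptotic law of the
resulting supremum in the Gaussian limit: a power of the sample size,
with an explicit exponent and prefactor.

The underlying question is how long a Brownian particle survives between
square-root boundaries \cite{Breiman,Shepp,Turban,KR}. The usual answer
starts from the complete solution. One expands in the modes of a confined
oscillator, as in Ref.~\cite{CB}, or inverts the Laplace transform of the
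exit time \cite{DS,Breiman}. The resulting series can be found in
Refs.~\cite{DeLong,Hamana,MWS}. An explicit error bound then requires
information on the spacing of the eigenvalues, which is numerical in
Ref.~\cite{CB} and analytic in the recent work of Langel \cite{Langel}.
A second approach goes through convergence to quasi-stationarity, using
either mixing estimates for the conditioned process \cite{CV}, or a Doob
transform and a Poincar\'e inequality \cite{DM,Ocafrain}.

In this note we prove the law of Ref.~\cite{CB} using only the ground
state and its primitive. The tools are It\^o's formula, the Markov
property and elementary facts on linear differential equations. We need
no completeness or compactness theorem, no conditioned process and no
second eigenvalue, and we never differentiate the survival probability.

\section{From the empirical distribution to the weighted bridge}

Let $F_N$ be the empirical distribution function of $N$ independent
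observations with continuous distribution function $F$. As a function of
$u=F(x)$, the process $\sqrt N\,(F_N(x)-F(x))$ converges in law to the
Brownian bridge $y(u)$, the centered Gaussian process with covariance
$\min(u,v)-uv$. As in Ref.~\cite{CB}, the object of study is
\[
 K(a,b)=\sup_{a\le u\le b}|\tilde y(u)|,\qquad
 \tilde y(u)=\frac{y(u)}{\sqrt{u(1-u)}},
\]
where $0<a\le b<1$.

We use the classical change of time \cite{Doob,AD}
$t(u)=\frac12\ln\frac{u}{1-u}$. For $u\le v$,
\[
 \mathrm{Cov}\big(\tilde y(u),\tilde y(v)\big)
 =\sqrt{\frac{u(1-v)}{v(1-u)}}=\e^{-[t(v)-t(u)]}.
\]
In the new time, $\tilde y$ is therefore the stationary
Ornstein-Uhlenbeck process $dZ_t=-Z_t\,dt+\sqrt2\,dB_t$. Its law is
invariant under time reversal, because its covariance is. Its marginal
density is $\gamma(z)=\e^{-z^2/2}/\sqrt{2\pi}$, and its generator is
\[
 Lf=f''-zf'=(\gamma f')'/\gamma .
\]
Fix $k>0$, and say that a path \emph{survives} to time $t$ if it stays in
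$[-k,k]$ throughout $[0,t]$. Then $\PP[K(a,b)\le k]$ equals the
probability $\Pl(k|T)$ that the stationary process survives to time
\begin{equation}\label{eq:T}
 T=t(b)-t(a)=\ln\sqrt{\frac{b(1-a)}{a(1-b)}} .
\end{equation}

\section{Law of the supremum: Two particles in one cage}

The even solution of $Lf=-\lambda f$ with $f(0)=1$ is
\[
 h_\lambda(z)=\Kum\big(-\tfrac\lambda2,\tfrac12,\tfrac{z^2}2\big).
\]
Let $\theta=\theta_0(k)$ be the smallest positive zero of
$\lambda\mapsto h_\lambda(k)$, whose existence is checked below. Put
$h=h_\theta$ and
\begin{equation}\label{eq:A}
 \At(k)=\frac{\langle 1,h\rangle^2}{\|h\|^2},\qquad
 \langle f_1,f_2\rangle=\int_{-k}^k f_1f_2\,\gamma\,dz ,
\end{equation}
with $\|f\|^2=\langle f,f\rangle$. These are the exponent and the
prefactor of Ref.~\cite{CB}, whose normalized ground state is
$\sqrt\gamma\,h/\|h\|$. We shall prove that,
\emph{for all $k>0$ and $T\ge0$,}
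\begin{equation}\label{eq:main}
 1\le\frac{\Pl(k|T)}{\At(k)\,\e^{-\theta_0(k)T}}\le 1+2\e^{-T}.
\end{equation}

The plan is to show that the survival probability, as a function of the
starting point, is nearly proportional to $h$. The defect of
proportionality is an expectation over two independent particles, to
which the pairs of paths that meet contribute nothing.

This cancellation, and the use of determinants for non-colliding
particles, are due to Karlin and McGregor \cite{KM}. Hypergeometric
martingales for square-root boundaries go back to Shepp \cite{Shepp}.
Two-point estimates relative to the ground state are central to the work
of Andrews and Clutterbuck \cite{AC}, and to its version by coupling
\cite{GLL}. What we add is the inequality (\ref{eq:two}), which lets one
explicit martingale control the whole remainder.

The next four subsections prove Eq.~(\ref{eq:main}). The last two recover
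the complementary statements of Ref.~\cite{CB} on the limits in $k$ and
on the energy gap.

\subsection*{The ground state}

If $Lf=-\lambda f$, then $\varphi=\e^{-z^2/4}f$ solves
\begin{equation}\label{eq:weber}
 \varphi''+\big(\lambda+\tfrac12-\tfrac{z^2}4\big)\varphi=0 .
\end{equation}
By Sturm comparison with a sine, $f$ has a zero in $(0,k)$ when $\lambda$
is large. Since $h_0\equiv1$, there is a smallest $\lambda>0$ for which
$h_\lambda$ has a zero in $[0,k]$. This $h_\lambda$ is nonnegative on
$[-k,k]$ by continuity in $\lambda$. An interior zero would be double,
and would force $h_\lambda\equiv0$. So the zero is at $k$, this $\lambda$
is $\theta$, and $h>0$ on $(-k,k)$.

From $(\gamma h')'=-\theta\gamma h$ we get $h'\le0$ on $[0,k]$, and then
$h''=zh'-\theta h\le0$ there. Hence
\begin{equation}\label{eq:tent}
 1-|z|/k\le h(z)\le1,\qquad |z|\le k .
\end{equation}

Let $q_t(z)$ be the probability of surviving to time $t$ from
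$z\in[-k,k]$. It is even in $z$. By It\^o's formula,
$\e^{\theta t}h(Z_t)$ stopped at the exit from $[-k,k]$ is a martingale.
It vanishes at the exit, so
\begin{equation}\label{eq:one}
 \E_z\big[h(Z_t);\ Z\text{ survives to }t\big]=\e^{-\theta t}h(z).
\end{equation}

\subsection*{A two-point inequality}

Define
\begin{equation}\label{eq:g}
 g(z)=\frac{\int_0^zh}{\int_0^kh},\qquad \lambda=\theta+1 .
\end{equation}
The function $Lg+\lambda g$ is odd, and its derivative is
$Lg'+\theta g'=0$. Thus $g$ is an odd function with
\begin{equation}\label{eq:prop}
 Lg=-\lambda g,\qquad g\ge0\text{ on }[0,k],\qquad g(k)=1 .
\end{equation}
(Up to a constant, $g$ is $zh-h'$, the image of $h$ under the usual
raising operator.) We claim that for $-k\le x\le z\le k$,
\begin{equation}\label{eq:two}
 |h(x)-h(z)|\le D(x,z)\equiv h(x)g(z)-g(x)h(z).
\end{equation}
Indeed, $w=\gamma\,[hg'+h'(1-g)]$ vanishes at $k$, and
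\[
 w'=-\gamma h\,[\theta+(\lambda-\theta)g]\le0\quad\text{on }[0,k].
\]
So $w\ge0$ on $[0,k]$, which says that $hg'-h'g\ge|h'|$. Both sides are
even, so $(g/h)'\ge|(1/h)'|$ on all of $(-k,k)$. Integrating from $x$ to
$z$ and multiplying by $h(x)h(z)$ gives Eq.~(\ref{eq:two}), the endpoints
following by continuity.

\subsection*{Two independent particles}

Run independent copies $X$ and $Z$ of the process from $x$ and $z$ in
$[-k,k]$, and let $\Omega_t$ be the event that both survive to time $t$.
By Eq.~(\ref{eq:one}),
\begin{multline}\label{eq:pair}
 \E\big[h(X_t)-h(Z_t);\ \Omega_t\big]\\
 =\e^{-\theta t}\big[h(x)q_t(z)-q_t(x)h(z)\big].
\end{multline}
This is zero when $x=z$, whatever $t$. By the strong Markov property at
the first meeting time $\rho$, the event $\{\rho\le t\}$ therefore
contributes nothing to the left side.

Now take $x=0\le z$. Since $(L_x+L_z)D=-(\theta+\lambda)D$, the process
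$\e^{(\theta+\lambda)s}D(X_s,Z_s)$, stopped when the particles meet or
one of them exits, is a bounded martingale on $[0,t]$. It starts at
$D(0,z)=g(z)$. It is nonnegative by Eq.~(\ref{eq:two}), because the
particles keep their order until they meet. Consequently
\begin{align*}
 \e^{-\theta t}\,|q_t(z)-q_t(0)h(z)|
 &\le\E\big[D(X_t,Z_t);\ \Omega_t,\ \rho>t\big]\\
 &\le\e^{-(\theta+\lambda)t}g(z).
\end{align*}
By symmetry, for all $|z|\le k$,
\begin{equation}\label{eq:key}
 |q_t(z)-q_t(0)h(z)|\le\e^{-\lambda t}\,|g(z)| .
\end{equation}

\subsection*{The survival probability}

Return to the stationary process. Given $Z_s$, the future and the
reversed past are independent copies of the process started at $Z_s$.
Therefore
\begin{equation}\label{eq:split}
 \Pl(k|s+t)=\langle q_s,q_t\rangle .
\end{equation}
Time reversal also shows that $h(Z_0)$ and $h(Z_t)$ have the same
expectation on the event of survival to $t$. By Eq.~(\ref{eq:one}), this
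reads
\begin{equation}\label{eq:proj}
 \langle q_t,h\rangle=\e^{-\theta t}\langle1,h\rangle .
\end{equation}
So $\Pl(k|T)$ is the squared norm of $q_{T/2}$, and $\At\e^{-\theta T}$
is the squared norm of its projection on $h$. By Pythagoras' theorem,
\[
 R(T)\equiv\Pl(k|T)-\At\e^{-\theta T}
 =\min_{c\in\mathbb R}\|q_{T/2}-ch\|^2 .
\]
Choosing $c=q_{T/2}(0)$ and using Eq.~(\ref{eq:key}), we obtain
\begin{equation}\label{eq:R}
 0\le R(T)\le\|g\|^2\,\e^{-\lambda T}.
\end{equation}
Finally,
\begin{equation}\label{eq:const}
 \|g\|^2\le\langle1,1\rangle\le2\langle1,h\rangle\le2\At .
\end{equation}
The first step uses $|g|\le1$. The second uses Eq.~(\ref{eq:tent}) and
$\int_0^k(1-2z/k)\gamma\,dz\ge0$, which holds because $\gamma$ decreases
on $[0,k]$. The third uses $h^2\le h$. As $\lambda=\theta+1$, this
completes the proof of Eq.~(\ref{eq:main}).\hfill$\square$

\medskip
The limiting profile comes for free. Integrating Eq.~(\ref{eq:key})
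against $h\gamma$ and using Eq.~(\ref{eq:proj}) determines $q_t(0)$,
whence
\[
 \e^{\theta t}q_t(z)=\frac{\langle1,h\rangle}{\|h\|^2}\,h(z)+O(\e^{-t})
\]
uniformly on $[-k,k]$. This covers a fixed starting point, as well as the
density of the surviving stationary particle, which is $\gamma q_t$ by
time reversal.

\subsection*{Wide and narrow cages}

\paragraph*{$\boxed{k\to\infty}$}
Integrating $(\gamma h')'=-\theta\gamma h$ twice gives
\[
 1-h(z)=\theta\int_0^z\frac{m(s)}{\gamma(s)}\,ds,\qquad
 m(s)=\int_0^sh\gamma .
\]
By Eq.~(\ref{eq:tent}),
$\int_0^s(1-x/s)\gamma(x)\,dx\le m(s)\le\frac12$ for $0<s\le k$, and the
lower bound tends to $\frac12$ as $s\to\infty$. Since
$\int_0^z ds/\gamma(s)\sim1/[z\gamma(z)]$, it follows that
\begin{equation}\label{eq:layer}
 1-h(z)\sim\frac{\theta}{2z\gamma(z)}
\end{equation}
as $z\to\infty$, uniformly in $k\ge z$. For bounded $z$ we have
$1-h(z)=O(\theta)$. Setting $z=k$ yields
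\begin{equation}\label{eq:thetalarge}
 \theta_0(k)\sim2k\gamma(k)=\sqrt{\frac2\pi}\,k\,\e^{-k^2/2}.
\end{equation}

By Eq.~(\ref{eq:tent}), $\langle1,h\rangle$, $\|h\|$ and $\At$ all tend
to $1$. To find the correction, let $\xi=1-h(Z_0)$ if $|Z_0|\le k$ and
$\xi=1$ otherwise, so that $1-\At=\mathrm{Var}(\xi)/\|h\|^2$. The second
moment of $\xi$ is the sum of $\PP[|Z_0|>k]\sim2\gamma(k)/k$ and, by
Eq.~(\ref{eq:layer}), of
\[
 \|1-h\|^2\sim\frac{\theta^2}2\int_1^k\frac{dz}{z^2\gamma(z)}
 \sim\frac{\theta^2}{2k^3\gamma(k)}\sim\frac{2\gamma(k)}k .
\]
The mean of $\xi$ is $O(k\theta)$, and its square is negligible. Hence
\begin{equation}\label{eq:Alarge}
 1-\At(k)\sim\frac{4\gamma(k)}k
 \sim1-\operatorname{erf}\Big(\frac k{\sqrt2}\Big)^2 .
\end{equation}

\paragraph*{$\boxed{k\to0}$}
Multiply Eq.~(\ref{eq:weber}) for $\varphi=\e^{-z^2/4}h$ by
$\cos\frac{\pi z}{2k}$ and integrate by parts twice:
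\[
 \int_{-k}^k\Big(\theta+\frac12-\frac{\pi^2}{4k^2}-\frac{z^2}4\Big)
 \varphi(z)\cos\frac{\pi z}{2k}\,dz=0 .
\]
The bracket must change sign, so
\begin{equation}\label{eq:thetasmall}
 0<\theta_0(k)-\Big(\frac{\pi^2}{4k^2}-\frac12\Big)<\frac{k^2}4 .
\end{equation}
Thus $\Phi(s)=\varphi(ks)$ solves $\Phi''+[\pi^2/4+O(k^4)]\Phi=0$ on
$[-1,1]$, with $\Phi(0)=1$ and $\Phi'(0)=0$. It converges uniformly to
$\cos(\pi s/2)$, and so does $h(ks)$. Equation~(\ref{eq:A}) gives
\begin{equation}\label{eq:Asmall}
 \At(k)\sim\frac{k}{\sqrt{2\pi}}\Big(\frac4\pi\Big)^2
 =\frac{16\,k}{\pi^2\sqrt{2\pi}} .
\end{equation}

\subsection*{The energy gap and the size of the remainder}

In Ref.~\cite{CB} the range of validity is expressed through the gap
$\Delta_1=\theta_1-\theta_0$. Here $\theta_1$ is the first positive zero
of $\lambda\mapsto g_\lambda(k)$, and
\[
 g_\lambda(z)=z\,\Kum\big(\tfrac{1-\lambda}2,\tfrac32,\tfrac{z^2}2\big)
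\]
is the odd solution of $Lf=-\lambda f$. Our proof did not need
$\theta_1$, but it yields this form of the result too.

Apply the argument that produced $h$ to $g_\lambda(z)/z$, which is
positive for $\lambda=0$. It shows that $\theta_1$ exists, that
$g_\lambda>0$ on $(0,k]$ for $0\le\lambda<\theta_1$, and that
$f=g_{\theta_1}$ is positive on $(0,k)$, with $f'(k)<0$. With $g$ as in
Eq.~(\ref{eq:g}), integration of $(fLg-gLf)\gamma$ gives
\[
 (\Delta_1-1)\int_0^kfg\,\gamma\,dz=-\gamma(k)f'(k)>0 .
\]
Hence $\Delta_1>1$, as observed numerically in Ref.~\cite{CB}. Such gap
bounds are known. In particular, Helffer, Kachmar and Nicoleau \cite{HKN}
use a raising operator to obtain one for the radial oscillator.

The proof of Eq.~(\ref{eq:R}) applies to any odd $g$ that satisfies
Eq.~(\ref{eq:prop}) with $\lambda\ge\theta$. Taking
$g_\lambda/g_\lambda(k)$, we get $R(T)=O(\e^{-\lambda T})$ for every
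$\lambda\in[\theta,\theta_1)$. A standard log-convexity argument (see,
e.g., Ref.~\cite{RW}) fixes the constant. By Eqs.~(\ref{eq:split}) and
(\ref{eq:proj}), $R(s+t)$ is the scalar product of the components of
$q_s$ and $q_t$ orthogonal to $h$. So $R(T)^2\le R(0)R(2T)$, and by
iteration
\[
 R(T)\le R(0)^{1-2^{-n}}R(2^nT)^{2^{-n}} .
\]
Let $n\to\infty$ and then $\lambda\uparrow\theta_1$. Since
$R(0)=\langle1,1\rangle-\At\le\At$ by Eq.~(\ref{eq:const}), we find
\begin{equation}\label{eq:gap}
 1\le\frac{\Pl(k|T)}{\At(k)\,\e^{-\theta_0(k)T}}\le1+\e^{-\Delta_1(k)T}.
\end{equation}

One may also replace $\Delta_1$ by $2$ here, which is better for large
$k$. Build $D$ and $w$ from the even function $G=zg/k$ in place of the
function $g$ of Eq.~(\ref{eq:g}). We have $LG=ch-(\theta+2)G$ with a
constant $c>0$, so $(L_x+L_z)D=-(2\theta+2)D$. Now $w(0)=w(k)=0$, and
$w'/(\gamma h)=ch-2G-\theta$ decreases on $[0,k)$. Hence $w\ge0$ there,
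and Eq.~(\ref{eq:two}) holds for $|x|\le|z|\le k$. Take for $\rho$ the
first time that $|X|=|Z|$, noting that Eq.~(\ref{eq:pair}) vanishes for
$|x|=|z|$. The same steps give $R(T)\le\|G\|^2\e^{-(\theta+2)T}$, and the
iteration above replaces $\|G\|^2$ by $\At$.

\section{Return to GoF testing and conclusion}

For a sample of size $N$, Ref.~\cite{CB} takes $a=1/(N+1)$ and
$b=N/(N+1)$. Equation~(\ref{eq:T}) then gives exactly $T=\ln N$. Writing
$S(N;k)=\Pl(k|\ln N)$, we have proved that for all $k>0$ and $N\ge1$,
\begin{equation}\label{eq:final}
 \boxed{\,1\le\frac{S(N;k)}{\At(k)\,N^{-\theta_0(k)}}\le1+\frac2N\,}
\end{equation}
The last subsection improves $2/N$ to $N^{-\max(2,\Delta_1)}$.

Because the bound is uniform in $k$, the threshold may vary with $N$. Fix
a level $\alpha\in(0,1)$ and, for large $N$, let $k^*>1$ solve
\[
 \sqrt{\frac2\pi}\,k^*\e^{-k^{*2}/2}=-\frac{\ln(1-\alpha)}{\ln N}.
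\]
Then $k^*\sim\sqrt{2\ln\ln N}$, and Eqs.~(\ref{eq:thetalarge}),
(\ref{eq:Alarge}) and (\ref{eq:final}) give $S(N;k^*)\to1-\alpha$. This
is the rule used in Ref.~\cite{CB} with $\alpha=0.05$.

Here, as in that paper, $S(N;k)$ is a probability for the Brownian
bridge. At quantiles of order $1/N$ an actual sample has Poisson rather
than Gaussian fluctuations \cite{LS}, and Eq.~(\ref{eq:final}) makes no
claim about the error of the Gaussian approximation.

In summary, the prefactor comes from an orthogonal projection on the
ground state, and the remainder from pairs of particles that survive
without meeting. The series expansions remain the right tool when further
terms are wanted. The leading term and a uniform error bound require only
$h$ and its primitive.

\end{document}
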